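# Lower Bounds for the Error of the Particle Filter: Sharp Constants and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the particle filter is the sum of a Monte Carlo term and a Bayes term. We ask how small the Monte Carlo term can be when the process noise is given and the dynamics, measurements and data are arbitrary. For symmetric unimodal noise and multinomial resampling at every step, we find the exact infimum of its mean square for every number $m$ of particles. For standard normal noise in dimension $n$, the infimum equals $1/m^2$ if $n=1$. It is asymptotic to $2/(m\log m)$ if $n=2$ and to $(n-2)/m$ if $n\ge3$. We also determine, up to closure, which matrices $\Sigma$ occur in the multivariate central limit theorem. There is no restriction if $n\le2$. If $n\ge3$, standard normal noise forces $\det\Sigma\ge(1-2/n)^n$, and the two error terms obey a sharp uncertainty principle. On average over the data, a measurement can bring the Monte Carlo variance below that of an elliptical process noise if and only if $n\le3$.

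## I. INTRODUCTION

This paper determines how small the Monte Carlo error of the particle filter (PF) can be in a nonlinear or non-Gaussian state-space model. The bounds we obtain are sharp, and they change character in state dimensions three and four.

The PF [2] replaces the posterior distribution by $m$ weighted random particles. Its estimate $\hat x_T$ differs from the true state $x_T$ for two reasons:

$$\hat x_T-x_T=\big(\hat x_T-E[x_T|z_{1:T}]\big)+\big(E[x_T|z_{1:T}]-x_T\big).\tag{1}$$

The first term is the Monte Carlo error, and the second is the error of the optimal filter. Central limit theorems for the first term are given in [3]–[5]. Liu, Wei and Spall [1] build their error analysis on (1) and carry the scalar theorem of [5] over to vector states. Under a finiteness condition on determinants, they state that $\sqrt m$ times the first term tends to $N(0,\Sigma)$.

Their statement reads the same in every dimension, which suggests the following question. *Which matrices can $\Sigma$ be? In particular, can a well-chosen measurement make $\det\Sigma$ arbitrarily small, and is the answer for vectors different from the answer for scalars?*

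A measurement acts on the first term in two opposite ways. It makes the weights uneven, which is harmful. It can also move the weight to particles near the conditional mean, which is helpful. Earlier work quantifies the harm. Refs. [6] and [7] give upper bounds through the second moment of the weights. Ref. [8] proves weight collapse in high dimension, and [9] relates the necessary sample size to a Kullback–Leibler divergence. Refs. [10] and [11] optimize the proposal for a given likelihood. These results depend on the likelihood at hand. To our knowledge, no positive lower bound valid for all likelihoods has been given, either asymptotically or for finite $m$.

We give the best such bound for every $m$ (Theorem 1) and describe the possible matrices $\Sigma$ (Theorem 2). For example, with Gaussian noise of covariance $Q$, no measurement can make $\det\Sigma$ smaller than $\det Q/27$ when $n\ge3$, while any reduction is possible when $n\le2$. Theorems 3 and 4 give sharp trade-offs between the two terms of (1), for fixed data and on average.

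Several tools are borrowed. The Laplace representation of a self-normalized sum is standard; see [12]. The Cauchy–Schwarz argument that identifies optimal proposals [11] is applied here to the likelihood, and it produces Shepard's inverse-square weights [13]. The constant $n-2$ comes from the same integral as in James–Stein estimation [14]. Spherical means of $|x|^{-2}$ for $n\ge4$ play a similar role in [15], and we claim no novelty for Lemma 2 below.

Section II fixes the setting. Section III states and proves the theorems. Section IV evaluates the bounds on the two examples of [1], and Section V concludes. The lemmas are proved in the appendix.

## II. PROBLEM STATEMENT AND PARTICLE FILTER

### A. Discrete-Time State-Space Model

Consider the hidden Markov model

$$x_k=f_k(x_{k-1})+w_k\in\mathbb R^n,\qquad z_k\sim g_k(\cdot\,|x_k).\tag{2}$$

The $w_k$ are independent copies of a vector $w$, independent of $x_0$. The density $\rho$ of $w$ is fixed throughout. We assume that it is bounded and even, has convex superlevel sets, and has a finite covariance $Q$. This covers Gaussian noise and uniform noise on a cube.

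Let $K=\operatorname{ess\,sup}\rho$. For $K'<K$, the set $\{\rho>K'\}$ is symmetric, convex and of positive volume, so it contains a ball about the origin. Anderson's theorem [16] states that

$$\Pr(\theta+w\in C)\le\Pr(w\in C)\tag{3}$$

for every vector $\theta$ and every symmetric convex set $C$. We call a law *elliptical* if it is rotation invariant after centring and whitening.

A *model* is any choice of initial law, measurable maps $f_k$ and measurement densities $g_k$ with $E|x_k|^2<\infty$. A *record* is a value of $z_{1:T}$. We discard the null set of records for which the predictive or posterior laws are undefined or lack second moments.

### B. Particle Filter

We study the bootstrap filter with multinomial resampling at every step. Start from $m$ independent draws $x_0^i$ from the initial law. At time $k$, set $\tilde x_k^i=f_k(x_{k-1}^i)+w_k^i$ with fresh noises, and take normalized weights $W_k^i\propto g_k(z_k|\tilde x_k^i)$. If all the likelihoods vanish, take $W_k^i=1/m$. Then draw $x_k^1,\dots,x_k^m$ independently from $\sum_iW_k^i\delta_{\tilde x_k^i}$. The estimate is

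$$\hat x_T=\sum_{i=1}^mW_T^i\tilde x_T^i.$$

### C. Notation

For a positive definite matrix $A$, written $A\succ0$, let $|y|_A^2=y^\top Ay$. For a given record, put

$$\mu=E[x_T|z_{1:T}],\qquad P=\operatorname{Cov}(x_T|z_{1:T}),\qquad M_m=E[(\hat x_T-\mu)(\hat x_T-\mu)^\top|z_{1:T}].$$

Resampling multiplies the law of a particle by at most $m$, so $M_m$ is finite. The two terms of (1) are independent given the record, so the total error has second moment matrix $M_m+P$.

Let $\eta_k$ be the law of $x_k$ given $z_{1:k-1}$, and define

$$\Sigma=\sum_{k=1}^T\int u_ku_k^\top\,d\eta_k,\qquad u_k(x)=\frac{p(z_{k:T}|x_k=x)}{p(z_{k:T}|z_{1:k-1})}\big(E[x_T|x_k=x,z_{k:T}]-\mu\big).\tag{4}$$

If $\Sigma$ is finite, then $\sqrt m(\hat x_T-\mu)\to N(0,\Sigma)$ in distribution, by [5, Theorem 1] applied to each linear functional. The formula in [1] agrees with (4) once $x_T$ is centred at $\mu$. Our statements about $\Sigma$ concern the matrix (4), and their proofs do not use the limit theorem.

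Write $\eta=\eta_T$ and $r(x)=g_T(z_T|x)/p(z_T|z_{1:T-1})$. The posterior is $r\eta$, and $u_T(x)=r(x)(x-\mu)$. Keeping only the last term of (4) gives

$$\operatorname{tr}(A\Sigma)\ge\int r^2|x-\mu|_A^2\,d\eta.\tag{5}$$

The law $\eta$ is that of $\theta+w$, where $\theta$ is independent of $w$ and has the law of $f_T(x_{T-1})$ given $z_{1:T-1}$. As in [1], the contribution of the last propagation step is denoted by

$$\Sigma_{2T-1}=E_\theta\operatorname{Cov}_w[u_T(\theta+w)]\preceq\Sigma.$$

Finally, for independent copies $w^1,\dots,w^m$ of $w$, let

$$\kappa_m(A)=E\Big[\Big(\sum_{i=1}^m|w^i|_A^{-2}\Big)^{-1}\Big],\qquad\kappa(A)=\frac1{E|w|_A^{-2}}.$$

Since $\rho$ is bounded, and bounded below near the origin, $\kappa(A)>0$ exactly when $n\ge3$.

## III. MATHEMATICAL ANALYSIS

### A. Theorem Statement

**Theorem 1 (any number of particles).** *For every model, record, $m\ge1$, $A\succ0$ and $a\in\mathbb R^n$,*

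$$E\big[\,|\hat x_T-a|_A^2\ \big|\ z_{1:T}\big]\ge\kappa_m(A).\tag{6}$$

*Conversely, given $m$, $A$ and $\varepsilon>0$, there is a model in which $\operatorname{tr}(AM_m)\le\kappa_m(A)+\varepsilon$ for every $T$ and every record. Moreover, $m\kappa_m(A)\ge\kappa(A)$, and $m\kappa_m(A)\to\kappa(A)$ as $m\to\infty$.*

Taking $a=\mu$ bounds the first term of (1). Taking $a=E[\hat x_T|z_{1:T}]$ bounds the variance between runs.

**Theorem 2 (the possible covariances).** *The closure of the set of finite matrices $\Sigma$, over all models and records, is*

$$\mathcal S=\{S\succeq0:\ \operatorname{tr}(AS)\ge\kappa(A)\text{ for all }A\succ0\}.$$

*In particular, it is the whole positive semidefinite cone if and only if $n\le2$.*

**Corollary.** *Let $w\sim N(0,Q)$.*

*(i) The infimum of $\operatorname{tr}(Q^{-1}M_m)$ over models and records equals $1/m^2$ for $n=1$. It is asymptotic to $2/(m\log m)$ for $n=2$. For $n\ge3$ it is at least $(n-2)/m$ and is asymptotic to that value.*

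*(ii) For $n\ge3$, both $\det\Sigma$ and $\det(mM_m)$ are at least $(1-2/n)^n\det Q$. The constant is the best possible for $\Sigma$.*

*(iii) For $n\ge3$, $\operatorname{tr}(Q^{-1}\Sigma_{2T-1})\ge n-2$.*

The constant in (ii) increases from $1/27$ to $e^{-2}$. Part (iii) locates the whole asymptotic bound in the last propagation step. That summand is unchanged by, for example, residual resampling [4].

**Theorem 3 (the two terms cannot both be small).** *Let $n\ge3$, and let $\omega_n$ be the volume of the unit ball. Whenever $\Sigma$ is finite,*

$$(\det\Sigma)^{1/n}(\det P)^{(n-2)/(2n)}\ge\frac2{K\omega_n}\Big(\frac{n-2}{n(n+2)}\Big)^{n/2}.\tag{7}$$

*The constant is the best possible for every $\rho$.*

In the next theorem, $\bar E$ denotes the average over $z_T$ given $z_{1:T-1}$. For comparison, $\Sigma=Q$ when $f_T\equiv0$ and $z_T$ carries no information.

**Theorem 4 (average over the data).** *Let $w$ be elliptical.*

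*(i) If $n\ge4$, every model satisfies $\bar E\operatorname{tr}(Q^{-1}\Sigma)\ge n$.*

*(ii) If $n\ge4$ and $\eta$ is elliptical with covariance $V$, then*

$$\bar E\operatorname{tr}(V^{-1}\Sigma)-n\ \ge\ (n-3)\big(n-\bar E\operatorname{tr}(V^{-1}P)\big),\tag{8}$$

*and $n-3$ cannot be replaced by a larger number.*

*(iii) If $n\le3$, some model with a binary measurement has $\bar E\operatorname{tr}(Q^{-1}\Sigma)<n$.*

Thus, under (ii), each unit of Bayes error removed by a measurement costs at least $n-3$ units of asymptotic Monte Carlo variance. The extremal models of Theorem 1 depend on $m$, so that theorem does not conflict with (i).

### B. Estimator

Condition on the record and on the weighted particles at time $T-1$, before resampling. For $T=1$, condition on the record only. Since the resampling is multinomial, the particles $\tilde x_T^i$ are now independent and identically distributed (i.i.d.). Each has the form $\theta^i+w_T^i$ with independent summands. Thus $\hat x_T$ is a self-normalized sum of i.i.d. terms, and Lemma 1 below applies to it.

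All our extremal examples are *memoryless*, meaning that $f_k\equiv0$. In such a model $\eta=\rho$, the particles $\tilde x_T^i$ are i.i.d. copies of $w$, and $u_k=0$ for $k<T$. Hence (5) is an equality.

Every bounded $r\ge0$ with $Er(w)=1$ occurs in a memoryless model. Take a binary measurement with $\Pr(z_T=1|x)=r(x)/\sup r$, and a record with $z_T=1$. If $r$ is even, then $\mu=0$ and

$$\Sigma=E[r(w)^2ww^\top].\tag{9}$$

### C. Proofs of the Theorems

We use three lemmas.

**Lemma 1.** *Let $(\alpha_i,y_i)$, $1\le i\le m$, be i.i.d. in $[0,\infty)\times\mathbb R^n$, with $y_i\ne0$ almost surely and arbitrary dependence within each pair. Put $W^i=\alpha_i/\sum_j\alpha_j$, or $W^i=1/m$ if all $\alpha_j$ vanish. Then*

$$E\Big|\sum_iW^iy_i\Big|^2\ge E\sum_i(W^i)^2|y_i|^2\ge E\Big[\Big(\sum_i|y_i|^{-2}\Big)^{-1}\Big].$$

**Lemma 2.** *Let $n\ge4$, $R>0$ and $a\in\mathbb R^n$, and let $U$ be uniform on the unit sphere. Then*

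$$E|RU-a|^{-2}\le\big(R^2+(1-4/n)|a|^2\big)^{-1}.$$

**Lemma 3.** *Let $n\ge3$ and $y\sim N(b,I)$. There is a vector $\zeta=\zeta(y)$ with $\zeta\cdot y=1$, $E\zeta=0$ and $E|\zeta|^2\le1/(n-2)$.*

#### 1) Proof of Theorem 1

Condition as in Section III.B, and apply Lemma 1 to $y_i=A^{1/2}(\tilde x_T^i-a)$ and $\alpha_i=g_T(z_T|\tilde x_T^i)$. By (3), each $|y_i|$ stochastically dominates $|w|_A$. The $|y_i|$ are independent, and $(\sum_it_i^{-2})^{-1}$ increases in each $t_i$. The last expectation in Lemma 1 is therefore at least $\kappa_m(A)$. Averaging over the conditioning gives (6).

For the converse, divide $\mathbb R^n$ into $L$ shells $C_1,\dots,C_L$ according to the value of $|x|_A$, each of probability $1/L$ under $\rho$. Let $\gamma(x)=\delta/(\delta+|x|_A^2)$, where $\delta>0$. Take the memoryless model with

$$g_k(z|x)=\frac{\gamma(x)}L+\big(1-\gamma(x)\big)\mathbf 1_{C_z}(x),\qquad z\in\{1,\dots,L\}.$$

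This sensor reports a random shell with probability $\gamma(x)$, and the correct shell otherwise. Every likelihood is even, so $\mu=0$. Changing the sign of one particle preserves the weights and the joint law of the particles. Hence

$$\operatorname{tr}(AM_m)=E\sum_i(W_T^i)^2|w^i|_A^2.$$

Let $B$ be the event that some particle lies in $C_{z_T}$, so that $\Pr(B)\le m/L$. Outside $B$, the weights are proportional to $c_i=(\delta+|w^i|_A^2)^{-1}$. Since $c_i^2|w^i|_A^2\le c_i$,

$$\operatorname{tr}(AM_m)\le E\Big[\Big(\sum_ic_i\Big)^{-1}\Big]+E\Big[\mathbf 1_B\sum_i|w^i|_A^2\Big].$$

The first term tends to $\kappa_m(A)$ as $\delta\to0$, by dominated convergence. The second tends to zero as $L\to\infty$, uniformly in $z_T$, by integrability.

Finally, $m\kappa_m(A)$ is the expected harmonic mean of the numbers $|w^i|_A^2$. Jensen's inequality gives $m\kappa_m(A)\ge\kappa(A)$. The harmonic mean tends to $\kappa(A)$ almost surely. It is bounded by the arithmetic mean, which converges in $L^1$, so its expectation converges too. ∎

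#### 2) Proof of Theorem 2

By Cauchy–Schwarz, (5) and (3),

$$1=\Big(\int r\,d\eta\Big)^2\le\int r^2|x-\mu|_A^2\,d\eta\int|x-\mu|_A^{-2}\,d\eta\le\operatorname{tr}(A\Sigma)\,E|w|_A^{-2}$$

when $n\ge3$. For $n\le2$ there is nothing to check. Thus every finite $\Sigma$ lies in the closed set $\mathcal S$.

Let $\mathcal S_0$ be the closure of the set of matrices (9), where $r$ is positive, bounded and even with $Er(w)=1$. It remains to prove that $\mathcal S\subset\mathcal S_0$. We need three properties of $\mathcal S_0$.

*It is stable under adding positive semidefinite matrices.* Fix $r$ and $v\ne0$. Choose $t>0$ so that $\rho$ is positive near $\pm tv$. Let $B_\varepsilon$ be the union of the balls of radius $\varepsilon$ about $\pm tv$, and put $p_\varepsilon=\Pr(w\in B_\varepsilon)$. Define

$$r_\varepsilon=r+\mathbf 1_{B_\varepsilon}/(t\sqrt{p_\varepsilon}).$$

As $\varepsilon\to0$, we have $Er_\varepsilon\to1$ and $E[r_\varepsilon^2ww^\top]\to E[r^2ww^\top]+vv^\top$. Normalizing $r_\varepsilon$ shows that $vv^\top$ may be added. Every positive semidefinite matrix is a finite sum of such matrices.

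*It is convex.* This follows from the first property and the inequality $(\lambda r_1+(1-\lambda)r_2)^2\le\lambda r_1^2+(1-\lambda)r_2^2$.

*It satisfies $\inf_{S\in\mathcal S_0}\operatorname{tr}(AS)\le\kappa(A)$ for $A\succ0$.* Indeed, the choice $r(x)\propto(\delta+|x|_A^2)^{-1}$ gives

$$\operatorname{tr}(A\Sigma)\le1\big/E[(\delta+|w|_A^2)^{-1}]\longrightarrow\kappa(A)\qquad(\delta\to0).\tag{10}$$

Now suppose that $S\succeq0$ is not in $\mathcal S_0$. By separation, some symmetric $A$ satisfies $\operatorname{tr}(AS)<\inf_{S'\in\mathcal S_0}\operatorname{tr}(AS')$. The first property forces $A\succeq0$. Adding a small multiple of $I$ preserves the strict inequality, so we may take $A\succ0$. Then $\operatorname{tr}(AS)<\kappa(A)$, and $S\notin\mathcal S$. ∎

#### 3) Proof of the Corollary

After a linear change of coordinates, $Q=I$.

(i) The infimum is $\kappa_m(I)=\int_0^\infty\phi(t)^m\,dt$, where $\phi(t)=E\exp(-t/\chi_n^2)$.

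For $n=1$, we have $\phi(t)=e^{-\sqrt{2t}}$, and the integral equals $1/m^2$.

For $n=2$, we have $\Pr(1/\chi_2^2>s)\sim1/(2s)$, so $1-\phi(t)\sim\frac t2\log(1/t)$ as $t\to0$. On $t\le m^{-1/2}$, substitute $t=2u/(m\log m)$. The integrand tends to $e^{-u}$ and is at most $e^{-2u/5}$ for large $m$. Since $\int\phi=2$, the remaining range contributes at most $2\phi(m^{-1/2})^{m-1}$, which is negligible.

For $n\ge3$, we have $\kappa(I)=1/E[1/\chi_n^2]=n-2$, and Theorem 1 applies.

(ii) If $\det A=1$, the ellipsoid $\{|y|_A\le t\}$ has the same volume as the ball $\{|y|\le t\}$. Its standard normal probability is therefore no larger, and $\kappa(A)\ge n-2$. Now use Theorems 1 and 2 with the identity

$$n(\det S)^{1/n}=\inf\{\operatorname{tr}(AS):A\succ0,\ \det A=1\},\qquad S\succeq0.\tag{11}$$

The weights in (10) with $A=I$ are radial. They give scalar matrices $\Sigma$ whose traces tend to $n-2$, which proves sharpness.

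(iii) Fix $\theta$, and apply Lemma 3 to $y=\theta+w-\mu$. With $r$ evaluated at $\theta+w$,

$$E_wr=E_w[ry\cdot\zeta]=E_w\big[(ry-E_w[ry])\cdot\zeta\big].$$

Cauchy–Schwarz gives $\operatorname{tr}\operatorname{Cov}_w(ry)\ge(n-2)(E_wr)^2$. Average over $\theta$, using Jensen's inequality and $E_\theta E_wr=1$. ∎

#### 4) Proof of Theorem 3

Let $\pi$ be the posterior density of $x_T-\mu$. Put $p=(\det P)^{1/n}$ and $B=pP^{-1}$, so that $\det B=1$ and $\int|y|_B^2\pi=np$. Take any $A\succ0$ with $\det A=1$.

The density of $\eta$ is at most $K$, so (5) gives $\int\pi^2|y|_A^2\le K\operatorname{tr}(A\Sigma)$. For $R^2>np$, Cauchy–Schwarz yields

$$(R^2-np)^2\le\Big(\int(R^2-|y|_B^2)_+\,\pi\Big)^2\le K\operatorname{tr}(A\Sigma)\int\frac{(R^2-|y|_B^2)_+^2}{|y|_A^2}\,dy.\tag{12}$$

The Hardy–Littlewood inequality [17, Theorem 3.4] states that $\int FG\le\int F^*G^*$ for nonnegative functions and their symmetric decreasing rearrangements. Since $\det A=\det B=1$, it bounds the last integral by

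$$\int\frac{(R^2-|y|^2)_+^2}{|y|^2}\,dy=\frac{8\omega_nR^{n+2}}{n^2-4}.$$

Choose $R^2=n(n+2)p/(n-2)$, so that $R^2-np=4R^2/(n+2)$. Then

$$\operatorname{tr}(A\Sigma)\ge\frac{2(n-2)}{K\omega_n(n+2)}R^{2-n}.$$

Together with (11), this proves (7).

For sharpness, consider $\pi_*(y)\propto(1-|y|^2)_+/|y|^2$. Its second moment is $(n-2)/(n+2)$, which corresponds to $R=1$ above. With $A=B=I$, it gives equality in (12) when $K\operatorname{tr}(A\Sigma)$ is replaced by $\int\pi_*^2|y|^2$.

To approach this case, let $\pi_\delta(y)\propto(1-|y|^2)_+/(\delta+|y|^2)$, and take the memoryless model with $r(x)=\varepsilon^{-n}\pi_\delta(x/\varepsilon)/\rho(x)$. For small $\varepsilon$, this $r$ is bounded and even. As $\varepsilon\to0$, $\rho$ tends to $K$ essentially uniformly on its support. Hence

$$\varepsilon^{n-2}\Sigma\to K^{-1}\int\pi_\delta^2\,yy^\top dy,\qquad\varepsilon^{-2}P=\int\pi_\delta\,yy^\top dy.$$

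The powers of $\varepsilon$ cancel in (7). Finally let $\delta\to0$, using dominated convergence and the local integrability of $|y|^{-2}$. ∎

#### 5) Proof of Theorem 4

We use repeatedly that $\bar E\,r(x)=1$ for $\eta$-almost every $x$.

(i) Normalize so that $Q=I$. Write $x=\theta+RU$ with $\theta$, $R$ and $U$ independent and $U$ uniform on the unit sphere. For fixed $\theta$, $R$ and $z_T$, put $\bar r=E_U\,r(\theta+RU)$. Cauchy–Schwarz and Lemma 2 give

$$E_U\big[r^2|x-\mu|^2\big]\ge\frac{\bar r^2}{E_U|x-\mu|^{-2}}\ge R^2\bar r^2.$$

Since $\bar E\bar r=1$, we have $\bar E\bar r^2\ge1$. By (5), $\bar E\operatorname{tr}\Sigma\ge ER^2=n$.

(ii) Normalize $\eta$ to have mean zero and covariance $I$. Write $E_\eta$ for integration against it, and put $D=|x-\mu|^2$. We have $E_\eta D=n+|\mu|^2$ and $E_\eta[rD]=E_\eta[r|x|^2]-|\mu|^2$. Expanding $r^2=(r-1)^2+2r-1$ and averaging over $z_T$ gives

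$$\bar EE_\eta[r^2D]=n+\bar E\big(E_\eta[(r-1)^2D]-3|\mu|^2\big).\tag{13}$$

Let $H=|x|^2+(1-4/n)|\mu|^2$, so that $H-D=2x\cdot\mu-4|\mu|^2/n$. Then

$$E_\eta[(r-1)(H-D)]=2|\mu|^2.$$

Lemma 2, applied conditionally on $|x|$, gives $E_\eta[H^2/D]\le E_\eta H$. Therefore

$$E_\eta\big[(H-D)^2/D\big]\le E_\eta[D-H]=4|\mu|^2/n.$$

By Cauchy–Schwarz, the last two displays imply $E_\eta[(r-1)^2D]\ge n|\mu|^2$. Insert this in (13), and use (5) and $\bar E|\mu|^2=n-\bar E\operatorname{tr}P$. This proves (8).

For sharpness and for (iii), take a memoryless model with $Q=I$. Let $\varphi$ satisfy $|\varphi|\le1$ and $E\varphi(w)=0$, and set $\Pr(z_T=1|x)=\varepsilon(1+\varphi(x))$. The two outcomes have $r-1=\varphi$ and $r-1=-\varepsilon\varphi/(1-\varepsilon)$. Define

$$b=E[\varphi(w)w],\qquad J(\varphi)=E[\varphi(w)^2|w-b|^2]-3|b|^2.$$

Identity (13) holds in every dimension. As $\varepsilon\to0$, it gives

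$$\bar E\operatorname{tr}\Sigma-n=\varepsilon J(\varphi)+O(\varepsilon^2),\qquad n-\bar E\operatorname{tr}P=\varepsilon|b|^2+O(\varepsilon^2).\tag{14}$$

Write $R=|w|$, and let $u$ be the first coordinate of $w/R$. Take $\varphi=t(u/R)\mathbf 1_{\{R>\delta\}}$ with $0<t<\delta$, and put $q=\Pr(R>\delta)$. Then $b=(tq/n)e_1$, and by parity

$$J(\varphi)/|b|^2=n/q-3+E\varphi^2.$$

This tends to $n-3$ as first $t$ and then $\delta$ tend to zero. By (14), the constant in (8) is sharp, and (iii) holds for $n\le2$.

(iii) It remains to treat $n=3$, where the leading term just computed vanishes. Now $u$ is uniform on $[-1,1]$ and independent of $R$. Take

$$\varphi=\Big(\frac{tu}R+\frac{2t^2(u^2-1/3)}{3R^2}\Big)\mathbf 1_{\{R>2t\}}.$$

Then $|\varphi|<1$, $E\varphi=0$ and $b=(tq/3)e_1$, where $q=\Pr(R>2t)$. Put $I_j=E[R^{-j}\mathbf 1_{\{R>2t\}}]$. Since $E(u^2-1/3)^2=E[u^2(u^2-1/3)]=4/45$,

$$E[\varphi^2R^2]=\frac{t^2q}3+\frac{16t^4I_2}{405},\qquad E[\varphi^2Ru]=\frac{16t^3I_2}{135},\qquad E\varphi^2=\frac{t^2I_2}3+\frac{16t^4I_4}{405}.$$

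Consequently,

$$J(\varphi)=\frac{t^2q(1-q)}3+\frac{t^4I_2}{405}\,(16-32q+15q^2)+O(t^6I_4).$$

The density is bounded, so $1-q=O(t^3)$, $I_4=O(1/t)$ and $I_2=ER^{-2}+O(t)$. Hence $J(\varphi)=-t^4ER^{-2}/405+O(t^5)$, which is negative for small $t$. Apply (14). ∎

## IV. NUMERICAL STUDY

Both examples in [1] have $n=3$, the first dimension in which $\kappa$ is positive. We evaluate our formulas for them; no simulation is involved. The bounds hold for every record and every time.

### A. Linear and Non-Gaussian

The process noise is uniform on $[-1,1]^3$, so $\operatorname{tr}Q=1$ and $K=1/8$. Here

$$E|w|^{-2}=3\int_0^1\!\!\int_0^1\frac{ds\,dt}{1+s^2+t^2}\approx1.92,$$

which gives $\operatorname{tr}\Sigma\ge0.52$. With the $1000$ particles used in [1], the first term of (1) has root mean square at least $0.022$, whatever sensor is used. Theorem 3 adds that $(\det\Sigma)^{1/3}(\det P)^{1/6}\ge0.065$.

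### B. Nonlinear and Gaussian

The stochastic volatility example has $Q=I$, so $\operatorname{tr}\Sigma\ge1$ and $\det\Sigma\ge1/27$. For $n=3$ we have $\phi(t)=(1+\sqrt{2t})e^{-\sqrt{2t}}$, and thus

$$\kappa_m(I)=\int_0^\infty s(1+s)^me^{-ms}\,ds.$$

At the value $m=500$ used in [1], this is about $2.11\times10^{-3}$.

An ordinary sensor can come fairly close to the limit. In the memoryless model with $z_T=x_T+v_T$ and $v_T\sim N(0,I/2)$, the value $z_T=0$ gives $\Sigma=27\cdot5^{-5/2}I\approx0.48\,I$. The smallest scalar matrix in $\mathcal S$ is $I/3$.

## V. CONCLUSIONS AND DISCUSSION

The multivariate error of the PF obeys constraints that have no scalar counterpart. From dimension three on, the process noise alone forces a Monte Carlo error of order $m^{-1/2}$, with an explicit best constant. From dimension four on, with elliptical noise, no measurement lowers the average asymptotic variance below that of the noise.

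The proof of (6) does not use the form of the weights. It therefore also covers random weights, and proposals that add noise of density $\rho$ to a data-dependent drift.

Three questions remain open. We have not proved a finite-$m$ bound for non-multinomial resampling, where the particles need not be conditionally i.i.d. We have not computed the infimum in Theorem 4(iii). Finally, we do not know the sharp form of (8) when the predictive law is not elliptical.

## APPENDIX

### A. Lemma 1

For i.i.d. vectors $Y_i$,

$$E\Big|\sum_iY_i\Big|^2\ge\sum_iE|Y_i|^2.\tag{15}$$

Indeed, if the left side is finite, each $Y_i$ is square integrable by Fubini's theorem, and each cross term equals $|EY_1|^2$.

Put $S=\sum_i\alpha_i$. For $t>0$, tilting the joint law by $e^{-tS}=\prod_ie^{-t\alpha_i}$ leaves the pairs i.i.d. Applying (15) to $Y_i=\alpha_iy_i$ under the tilted law gives

$$E\Big[e^{-tS}\Big|\sum_i\alpha_iy_i\Big|^2\Big]\ge E\Big[e^{-tS}\sum_i\alpha_i^2|y_i|^2\Big].$$

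Both integrands vanish on $\{S=0\}$, and $\int_0^\infty te^{-tS}dt=S^{-2}$ on $\{S>0\}$. Integrating against $t\,dt$ proves the first inequality of the lemma with both expectations restricted to $\{S>0\}$. If $\{S=0\}$ has positive probability, the $y_i$ are i.i.d. given that event, and (15) treats it directly.

The second inequality follows from

$$1=\Big(\sum_iW^i\Big)^2\le\sum_i(W^i)^2|y_i|^2\,\sum_i|y_i|^{-2}.\qquad∎$$

### B. Lemma 2

For $\delta>0$, let $D=\delta+|RU-a|^2$ and $G(a)=E[D^{-1}]$. The function $G$ is smooth, positive and radial. Differentiating in $a$ and using Jensen's inequality,

$$\Delta G=E\big[-2nD^{-2}+8|RU-a|^2D^{-3}\big]\le-2(n-4)E[D^{-2}]\le-2(n-4)G^2.$$

Hence

$$\Delta(1/G)=-\Delta G/G^2+2|\nabla G|^2/G^3\ge2(n-4).$$

Thus $1/G(a)-(1-4/n)|a|^2$ is radial and subharmonic. By the mean value inequality, it is at least its value $\delta+R^2$ at the origin. Let $\delta\to0$. ∎

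### C. Lemma 3

Put

$$b^\perp=b-\frac{b\cdot y}{|y|^2}\,y,\qquad\zeta=\frac y{|y|^2}-\frac{b^\perp}{n-1}.$$

Then $\zeta\cdot y=1$. If $b=0$, the other claims follow from symmetry and $E|y|^{-2}=1/(n-2)$. Otherwise, rotate so that $b=|b|e_1$.

We have $|y|^{-2}=\frac12\int_0^\infty e^{-s|y|^2/2}ds$. Multiplying the $N(b,I)$ density by $e^{-s|y|^2/2}$ gives a positive multiple of the $N(vb,vI)$ density, where $v=1/(1+s)$. It follows that a single number $\beta>0$ satisfies

$$E\big[y/|y|^2\big]=\beta b,\qquad E\big[y_j^2/|y|^2\big]=\beta\quad(j\ge2).$$

Therefore $E[b\cdot b^\perp]=E|b^\perp|^2=(n-1)\beta|b|^2$. By symmetry, $Eb^\perp$ is parallel to $b$, so it equals $(n-1)\beta b$. This proves $E\zeta=0$.

Gaussian integration by parts, with $\operatorname{div}(y/|y|^2)=(n-2)/|y|^2$, gives

$$(n-2)E|y|^{-2}=E\big[(y-b)\cdot y/|y|^2\big]=1-\beta|b|^2.$$

Since $b^\perp$ is orthogonal to $y$,

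$$E|\zeta|^2=\frac{1-\beta|b|^2}{n-2}+\frac{\beta|b|^2}{n-1}\le\frac1{n-2}.\qquad∎$$
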